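# How Few Points Can IDEA Need? A Cubic Example and a Superexponential Bound for Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IDEA estimator of Rozza et al. reads the intrinsic dimension $d$ from ratios of nearest neighbor distances. Its errors in high dimension are attributed to a sample requirement exponential in $d$. We ask how small this requirement can be when the density is favorable. We consider the base estimator with a fixed number of neighbors, independent points with a density on $\mathbb R^d$, and large $d$. We measure the sample size beyond which the rounded estimate is always correct with probability $0.9$. For an explicit family that contains smooth positive densities, this size is $O(d^3)$. For every log-concave density, whatever its covariance, it is at least $(cd/\log d)^{d/4}$, and for the standard Gaussian it is at most $(Cd)^{d/4}$. We also give a density whose mean trend curve, for $d^5\le N\le e^{\sqrt d}$ points, has to first order the inverse logarithmic form assumed by the asymptotic correction of IDEA.

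**Keywords:** Intrinsic dimension estimation, sample complexity, harmonic functions, log-concave densities.

## 1 Introduction

Local estimators of intrinsic dimension assume that the mass of a small ball grows like the $d$-th power of its radius. The maximum likelihood estimator [15] and IDEA [20] apply this assumption to the ball spanned by the nearest neighbors of each point. When $d$ is high, that ball is not small, and the estimates tend to be too low. Rozza et al. [20] explain this, following Eckmann and Ruelle [7], by a need for exponentially many points. They compensate by extrapolating the estimates obtained on subsamples.

Earlier analyses fall into two groups. *Asymptotic* results fix the distribution and let the sample grow. They include consistency theorems [17,20] and expansions of the bias [4,6]. In particular, Dutta et al. [6] show that the leading local bias of a likelihood estimator on a flat support is proportional to $\Delta f/f$, where $f$ is the density. It therefore vanishes where $f$ is harmonic. Such expansions concern small radii, and do not say what happens with polynomially many points.

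*Finite sample* results include sufficient sample sizes under regularity assumptions [9,10] and worst-case bounds for arbitrary estimators [12]. The necessary size of order $10^{d/2}$ in [7] concerns the correlation dimension measured over a decade of radii. It does not cover IDEA, whose neighbors typically span radii in a ratio $1+O(1/d)$. Undersampling is nevertheless regarded as a general obstacle, and new estimators have been designed to avoid it [8]. To our knowledge, neither a polynomial example for IDEA nor a lower bound valid for each log-concave density was known.

In this work we obtain both, for fixed neighborhood size, flat data and large $d$. Let $N_*(f)$ be the least $N_0$ such that the base estimate $\hat d_N$ satisfies
$$P(|\hat d_N-d|<1/2)\ge0.9\quad\text{for all }N\ge N_0,$$
with $N_*(f)=\infty$ if there is none. Table 1 lists our bounds.

**Table 1.** Points needed by the base IDEA estimator on $\mathbb R^d$

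| Density | $N_*(f)$ | Result |
|---|---|---|
| Truncated $\lVert x\rVert^{2-d}$, possibly smooth and positive | $\le Cd^3$ | Theorem 1 |
| Every log-concave density | $\ge(cd/\log d)^{d/4}$ | Theorem 2 |
| Standard Gaussian | $\le(Cd)^{d/4}$ | Theorem 3 |

Thus the exponential requirement does not hold for every density in the model of [20]. Among log-concave densities, which include the hypercubes and the Gaussian of its benchmark, it is too optimistic: the best possible value is $d^{(1/4+o(1))d}$. These are statements about IDEA. A rank computation finds the dimension of flat data from $d+1$ points.

Section 2 recalls the estimator and proves two general bounds. Section 3 proves the results of Table 1 and studies the fitting function of [20]. Section 4 lists what remains open.

## 2 The Algorithm

This section fixes the notation (see Section 2.1) and collects the tools shared by the proofs (see Section 2.2).

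### 2.1 The Base Algorithm

Let $X,X_1,\dots,X_N$ be independent, with law $\mu$ and density $f$ on $\mathbb R^d$. A rigid embedding in a larger space changes nothing. Fix $k\ge1$, let $N\ge k+3$, and let $T_j(X_i)$ be the distance from $X_i$ to its $j$-th nearest neighbor. IDEA computes
$$\xi_i=\frac1k\sum_{j=1}^k\Big(1-\frac{T_j(X_i)}{T_{k+1}(X_i)}\Big),\qquad \hat y_N=\frac1N\sum_{i=1}^N\xi_i,\qquad \hat d_N=\frac1{\hat y_N}-1.$$
Here $\hat y_N=1-\hat m$ in the notation of [20]. The formulas printed there divide by $\|\hat x-x\|$, but their derivation uses the radius $\|\hat x-x_i\|$, as we do.

The positive constants $c,C$ depend only on $k$ and may change between occurrences. **We assume throughout that $d\ge d_0(k)$.** All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the density. For such $d$,
$$\Big|\hat y_N-\frac1{d+1}\Big|\le\frac1{4d^2}\quad\Longrightarrow\quad|\hat d_N-d|<\frac12.\tag{1}$$

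We write $|x|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $\omega$ for the volume of the unit ball. The vector $\theta$ is uniform on the unit sphere, and $\tau$ is its first coordinate.

### 2.2 Theoretical Results

Let $F_x(r)=\mu(B(x,r))$, and let $Q_x$ be its quantile function. Given $X_1=x$, the variables $F_x(|x-X_i|)$, $i>1$, are independent and uniform. Given the $(k+1)$-th smallest of them, a randomly chosen smaller one is uniform below it. Hence
$$y_N:=E\hat y_N=E\Big[1-\frac{Q_X(UV)}{Q_X(U)}\Big],\tag{2}$$
where $X$, $U\sim\mathrm{Beta}(k+1,N-k-1)$ and $V\sim\mathrm{Unif}(0,1)$ are independent. Note that $EU=(k+1)/N$.

We also use the Efron–Stein inequality [1]: $\operatorname{Var}S\le\sum_iE(S-S^{(i)})^2$ whenever $S$ is a function of the sample and $S^{(i)}$ is a function of the points other than $X_i$.

**Lemma 1.** *(a) Suppose that $F_x'(r)=r^{d-1}s(r)$ on $(0,R)$, with $s>0$ and $|rs'/s|\le\eta\le d/2$. Then, for $0<u<F_x(R)$,*
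$$\Big|E\Big[1-\frac{Q_x(uV)}{Q_x(u)}\Big]-\frac1{d+1}\Big|\le\frac{2\eta}{d^2}.$$
*(b) For every density, $\operatorname{Var}\hat y_N\le C\,25^d/N$.*

*Proof.* (a) For $0<\alpha\le1$ and $r<R$ we have $\alpha^\eta\le s(\alpha r)/s(r)\le\alpha^{-\eta}$. Integration gives $\alpha^{d+\eta}\le F_x(\alpha r)/F_x(r)\le\alpha^{d-\eta}$. The ratio of quantiles thus lies between $V^{1/(d-\eta)}$ and $V^{1/(d+\eta)}$. Now use $E[1-V^{1/a}]=1/(a+1)$.

(b) This is Stone's cone argument [1]. A $1/2$-net of the sphere divides the space around $X_i$ into at most $5^d$ cones of angular diameter at most $60^\circ$. Almost surely, at most $k+1$ points of each cone have $X_i$ among their $k+1$ nearest neighbors. Deleting $X_i$ therefore changes $\sum_j\xi_j$ by at most $1+(k+1)5^d$. Apply Efron–Stein. $\square$

## 3 Algorithm Evaluation

We evaluate IDEA on harmonic densities (see Section 3.1), on arbitrary log-concave densities (see Section 3.2), and on the Gaussian (see Section 3.3). We then turn to the asymptotic correction (see Section 3.4).

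### 3.1 Harmonic Densities

The consistency argument of [20] makes the density nearly constant on each neighborhood. The mean value property is enough, and it can hold on very large balls. Consider
$$f(x)=\frac{A}{d\omega}\,|x|^{2-d}\chi(|x|),\tag{3}$$
where $0\le\chi\le1$, $\chi=1$ on $[d^{-3},1]$, and $\int_1^\infty r\chi(r)\,dr\le d^{-3}$. The normalizing constant $A$ lies in $[1,3]$. One can choose $\chi$ so that $f$ is positive and $C^\infty$ on $\mathbb R^d$.

Call $x$ *good* if $d^{-2}\le|x|\le1$, and put $R_x=(1-1/d)|x|$. Since $|X|$ has density $Ar\chi(r)$, the points that are not good have mass $O(d^{-3})$.

**Lemma 2.** *For good $x$ and $0<r\le R_x$,*
$$F_x'(r)=A|x|^{2-d}r^{d-1}(1-\beta(r)),$$
*where $0\le\beta\le1-c$ and $|r\beta'(r)|\le C\sqrt d\,|x|^{d-2}$.*

*Proof.* The ball $B(x,r)$ stays at distance at least $d^{-3}$ from the origin. The mean value property of $|\cdot|^{2-d}$ gives the formula, with
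$$\beta(r)=|x|^{d-2}E\,\psi(|x|^2+r^2+2r|x|\tau),\qquad\psi(s^2)=s^{2-d}(1-\chi(s))\mathbf 1_{s>1}\in[0,1].$$

Put $v=r/|x|$. If $v\le d^{-1/2}$, the event $\tau\le-v/2$ has probability at least $c$, and $\psi$ vanishes on it. Otherwise, on the event $\tau\ge0$ we have $|x|^{d-2}\psi\le(1+v^2)^{1-d/2}\le1-c$. In both cases $\beta\le1-c$.

The density of $\tau$ is $p(\tau)\propto(1-\tau^2)_+^{(d-3)/2}$. Differentiating the density of the argument of $\psi$ gives
$$r\,\partial_rE\psi=-\int\psi\cdot\big((v+\tau)p\big)'\,d\tau.$$
Its absolute value is at most $1+2\int|p'|=1+4p(0)\le C\sqrt d$. $\square$

In particular, for good $x$ and $r\le R_x$,
$$c\,\frac{|x|^2}d\Big(\frac r{|x|}\Big)^d\le F_x(r)\le C\,\frac{|x|^2}d\Big(\frac r{|x|}\Big)^d.\tag{4}$$
At a typical point, the power law thus extends to balls of mass of order $1/d$.

The price is that points near the origin become neighbors of many others. Such *hubs* are a known feature of high dimensional data [19], and Quemy [14] observes that hubs of small norm can inflate dimension estimates. Lemma 1(b) allows them exponential influence, so we need a sharper bound.

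**Lemma 3.** *For every $z\ne0$ and $u>0$,*
$$\mu\{x\text{ good}:\ |x-z|\le R_x,\ F_x(|x-z|)\le u\}\le Cdu.$$

*Proof.* Let $\Phi(x)=|x|^{2-d}|x-z|^d$. By (4), the set lies in $\{\Phi\le s\}$ with $s=Cdu$. It also lies in the half-space $\{|x-z|\le|x|\}$. A ray $x=z+t\theta$ meets this half-space in an interval $I_\theta$ starting at $t=0$, on which
$$t\,\partial_t\log\Phi\ge d-(d-2)\,t/|x|\ge2.$$
In polar coordinates around $z$, the mass is therefore at most
$$A\,E_\theta\int_{I_\theta}\Phi\,\mathbf 1_{\Phi\le s}\frac{dt}t\le\frac A2\,E_\theta\int_{I_\theta}\mathbf 1_{\Phi\le s}\,\partial_t\Phi\,dt\le\frac{As}2.\qquad\square$$

**Theorem 1.** *For every density of the form (3) and every $N\ge d^3$,*
$$P(|\hat d_N-d|\ge1/2)\le C\big(d^{-1/2}+\sqrt{d^3/N}\big).$$
*Consequently $N_*(f)\le Cd^3$.*

*Proof.* *Bias.* By (4), $F_x(R_x)\ge c|x|^2/d$ for good $x$. Also $P(|X|^2\le s)\le As/2$. Hence
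$$P\big(X\text{ is not good, or }U\ge F_X(R_X)\big)\le C(d^{-3}+d/N).\tag{5}$$
Outside this event, Lemmas 1(a) and 2 apply with $\eta=C\sqrt d\,|X|^{d-2}$. Since $E[|X|^{d-2};|X|\le1]\le A/d$, we get
$$\Big|y_N-\frac1{d+1}\Big|\le C(d^{-5/2}+d/N).\tag{6}$$

*Fluctuations.* Let $\xi_i'=\xi_i$ if $X_i$ is good and $T_{k+1}(X_i)\le R_{X_i}$, and let $\xi_i'=0$ otherwise. Then (5) also bounds $E|\xi_i-\xi_i'|$. For $i<N$, let $\delta_i$ be the absolute change of $\xi_i'$ when $X_N$ is deleted. Set
$$\lambda_i=NF_{X_i}(|X_i-X_N|),\qquad W=\sum_{i<N}e^{-\lambda_i/32}\,\mathbf 1\{X_i\text{ good},\ |X_i-X_N|\le R_{X_i}\}.$$
If $\delta_i\ne0$, then $X_N$ is among the $k+1$ nearest neighbors of $X_i$. The $i$-th indicator is then $1$, because deletion cannot decrease $T_{k+1}$. Cauchy–Schwarz gives
$$\Big(\sum_{i<N}\delta_i\Big)^2\le W\sum_{i<N}\delta_i^2e^{\lambda_i/32}.\tag{7}$$
Given $X_N$, the terms of $W$ are independent and lie in $[0,1]$. By Lemma 3, each has mean at most $Cd/N$. Thus $E[W^2\mid X_1,X_N]\le Cd^2$.

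Let $Z_1<Z_2<\cdots$ be the ordered values of $NF_{X_1}(|X_1-X_j|)$, $1<j<N$. They are independent of $(X_1,X_N)$. From $1-s\le\log(1/s)$ and (4),
$$\delta_1\le\frac1d\log\Big(\frac{CZ_{k+1}}{\min(Z_1,\lambda_1)}\Big)\mathbf 1\{Z_{k+1}\ge\lambda_1\}.$$
The eighth moments of $\log Z_1$ and $\log Z_{k+1}$ are at most $C$. Moreover,
$$P(Z_{k+1}\ge\lambda)=P(\mathrm{Bin}(N-2,\lambda/N)\le k)\le2^ke^{-\lambda/4}.$$
It follows that
$$E[\delta_1^4\mid X_1,X_N]^{1/2}\le Cd^{-2}(1+\log^2\lambda_1)e^{-\lambda_1/16}.$$
Since $\lambda_1$ is uniform on $(0,N)$, inequality (7) and conditional Cauchy–Schwarz yield
$$E\Big(\sum_{i<N}\delta_i\Big)^2\le\frac Cd\int_0^\infty(1+\log^2\lambda)e^{-\lambda/32}\,d\lambda\le\frac Cd.$$
The same logarithmic bound gives $E\xi_N'^2\le C/d^2$. By Efron–Stein, $N^{-1}\sum_i\xi_i'$ has variance at most $C/(dN)$. Together with (5) and (6), this gives
$$E\Big|\hat y_N-\frac1{d+1}\Big|\le C\big(d^{-5/2}+d/N+(dN)^{-1/2}\big).$$
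Markov's inequality and (1) complete the proof. $\square$

### 3.2 Log-Concave Densities

We compare the density at $x$ with its average over a ball of mass $e^{-t}$ around $x$. The logarithm of their ratio is the local error that appears in nearest neighbor entropy estimation [13]. We show that it is large at one scale and small at a finer one. IDEA measures its derivative, and so must be biased somewhere in between.

In this subsection, volumes, densities and entropies $h(\cdot)$ refer to Lebesgue measure divided by $\omega$, so that $\operatorname{vol}B(x,r)=r^d$. We use the following facts for independent log-concave vectors $Y,Y',Y''$, where $Y$ has density $q$.

- **(F1)** Marginals and convolutions of log-concave functions are log-concave [18].
- **(F2)** $0\le h(Y)+\log\sup q\le d$ [3].
- **(F3)** $P(|\log q(Y)+h(Y)|\ge s)\le3e^{-cs^2/d}$ for $0\le s\le2d$ [2].
- **(F4)** $e^{2h(Y+Y')/d}\ge e^{2h(Y)/d}+e^{2h(Y')/d}$ [5].
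- **(F5)** $h(Y+Y'+Y'')+h(Y)\le h(Y+Y')+h(Y+Y'')$ [16].

IDEA is invariant under similarities. We may thus assume that $X$ has density $e^{-\phi}$, with $\phi$ convex, lower semicontinuous and $\min\phi=0$. Then $F_x(r)\le r^d$ and $h:=h(X)\in[0,d]$. By (F3), the convex body $K=\{\phi\le2d\}$ has mass at least $1-3e^{-cd}$. Let $w$ be its inradius. For $x\in K$ and $t>0$, the logarithmic ratio described above is
$$g_x(t)=d\log Q_x(e^{-t})+t-\phi(x).$$

Let $\Theta$ be uniform in the unit ball and independent of $X$. Put $H=C_0\sqrt{d\log d}$, with $C_0$ a large absolute constant, and define
$$r_0=\sup\{r>0:\ h(X+r\Theta)\le h+H\}.$$
We have $r_0>0$, because entropy is upper semicontinuous under weak convergence with convergent second moments. Since $h(r\Theta)=d\log r$, (F4) gives
$$r_0^2\le e^2(e^{2H/d}-1)\le C\sqrt{(\log d)/d}.$$

The two scales are $t_0=-d\log\min(r_0,wd^{104})$ and $t_1=-d\log(wd^{-4})$. They satisfy
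$$e^{t_0}\ge(cd/\log d)^{d/4},\qquad t_1-t_0\le108\,d\log d.\tag{8}$$
In particular $t_0>2d$. Also $t_1>0$, since $w^d\le\operatorname{vol}K\le e^{2d}$.

**Lemma 4.**

*(a) For every $t>0$, $\int_K\max(-g_x(t),0)\,d\mu\le2\log d$.*

*(b) Outside a set of mass $o(1)$, $g_x(t_0)\ge100\log d$.*

*(c) Outside a set of mass $O(d^{-2})$, $g_x(t)\le1$ for all $t\ge t_1$.*

*In particular, $t_0<t_1$.*

*Proof.* Let $K'\subseteq K$, $s\in\mathbb R$ and $\rho_j=e^{(s+j+1-t)/d}$. If $j\le\phi(x)<j+1$ and $g_x(t)\le s$, then $F_x(\rho_j)\ge e^{-t}$. The density of $X+r\Theta$ at $x$ is $F_x(r)/r^d$. Therefore
$$\begin{aligned}\mu\{x\in K':g_x(t)\le s\}&\le\sum_{j=0}^{2d}e^{t-j}\int_{K'}F_x(\rho_j)\,d\mathrm{vol}(x)\\&=e^{s+1}\sum_{j=0}^{2d}P(X+\rho_j\Theta\in K').\end{aligned}\tag{9}$$

(a) For $K'=K$, the right side is at most $9de^s$. Integrating $\min(1,9de^s)$ over $s<0$ gives $1+\log(9d)\le2\log d$.

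(b) By (9) with $s=100\log d$, it suffices to find $K'\subseteq K$ of mass $1-o(1)$ such that
$$P(X+r\Theta\in K')\le d^{-102}\quad\text{for all }r>\min(r_0,wd^{104}).$$

If the minimum is $wd^{104}$, take $K'=K$. By John's theorem [11], $K$ contains an ellipsoid whose concentric $d$-fold dilate contains $K$. Hence $K$ lies in a slab of width $2dw$. One-dimensional marginals of $r\Theta$ have Lebesgue density at most $\sqrt d/r$, so the probability is at most $2d^{3/2}w/r\le d^{-102}$.

If the minimum is $r_0$, take $K'=\{\phi\le h+H/3\}$. Its mass is $1-o(1)$ by (F3), and its volume is at most $e^{h+H/3}$. For $r>r_0$, the log-concave vector $Y=X+r\Theta$, with density $q$, has $h(Y)>h+H$. Splitting according to whether $q(Y)>e^{-h-2H/3}$ gives
$$P(Y\in K')\le3e^{-cH^2/(9d)}+e^{-H/3}\le d^{-102}$$
when $C_0$ is large enough.

(c) Let $B(z,w)\subseteq K$ and $\epsilon=d^{-3}$. Define $x'$ by $x=(1-\epsilon)x'+\epsilon z$, and put $\phi^*(x)=\phi(x')+2d\epsilon$. By convexity, $\phi\le\phi^*(x)$ on $B(x,\epsilon w)$. Thus $e^{\phi(X)-\phi^*(X)}$ is at most $1$, and its mean is
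$$\int e^{-\phi^*}d\mathrm{vol}=(1-\epsilon)^de^{-2d\epsilon}\ge1-3d^{-2}.$$
Hence, outside a set of mass $O(d^{-2})$, we have $x\in K$ and $\phi^*(x)\le\phi(x)+1$. For such $x$ and $t\ge t_1$, the radius $r=e^{(\phi(x)+1-t)/d}$ is at most $e^3wd^{-4}\le\epsilon w$. It follows that $F_x(r)\ge e^{-\phi(x)-1}r^d=e^{-t}$, which gives $g_x(t)\le1$. $\square$

The IDEA score is nonlinear in the increments of $g_x$. The next lemma controls the resulting error.

**Lemma 5.** *Outside a set of mass $O(d^{-2})$, the following hold on $I=[t_0-d,t_1+d]$: $|g_x|\le Cd$, the function $g_x$ is $C$-Lipschitz, and $g_x(t)+Ct^2/d$ is convex.*

*Proof.* Let $C_1=12e^4$ and $n=\lceil(e^2C_1)^2\rceil$. Choose $r'\in[r_0/2,r_0]$ with $h(X+r'\Theta)\le h+H$. Let $W$ be a sum of $n$ independent copies of $r'\Theta$, independent of $X$, and put $R=2\sqrt n\,r'$.

Markov's inequality gives $P(|W|>R)\le1/4$. By (F4) and (F2), the density of $W$ is at most $(2e/R)^d$. By (F5), $h(X+W)\le h+nH\le2d$.

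Let $S$ be the convex set on which the density of $X+W$ is at least $e^{-3d}$. Then $\operatorname{vol}S\le e^{3d}$, and $P(X+W\notin S)\le3e^{-cd}$ by (F3). Since $W$ is symmetric and $X$ is the midpoint of $X\pm W$, we also have $\mu(S^c)\le6e^{-cd}$.

Some $x_0$ satisfies $P(x_0+W\in S,\ |W|\le R)\ge1/2$. The convex set $S\cap B(x_0,R)$ then has volume at least $\frac12(R/2e)^d\ge(R/6)^d$. Shrinking it, we obtain for each $r\le R$ a set $J_r\subseteq S$ of diameter at most $2r$ and volume at least $(r/6)^d$.

Take a maximal family of points $x_i\in S$ at mutual distances greater than $2r$. The sets $x_i+J_r$ are disjoint and lie in $2S$. So $S$ is covered by at most $(12e^3/r)^d$ balls $B(x_i,2r)$.

For $t\ge t_0-2d$, use $r=C_1e^{-t/d}\le e^2C_1r_0\le R$. There are then at most $e^{t-d}$ balls, and those of mass less than $e^{-t}$ have total mass at most $e^{-d}$. Each point $x$ of the other balls has $Q_x(e^{-t})\le4r$.

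Apply this at the $O(\log d)$ values $t_0-2d,t_0-d,\dots$ needed to reach $t_1+d$, and use monotonicity. Outside a set of mass $O(d^{-2})$, we have $x\in K$, and $\varrho(t)=Q_x(e^{-t})$ satisfies
$$e^{-t/d}\le\varrho(t)\le Ce^{-t/d}\qquad(t_0-2d\le t\le t_1+d).$$
This gives $|g_x|\le Cd$. By (F1), $F_x$ is log-concave, so $\varrho$ is convex and decreasing. On $I$ we get
$$0\le-\varrho'(t)\le\varrho(t-d)/d\le C\varrho(t)/d.$$
Thus $|g_x'|\le C$, and $g_x''\ge-d(\varrho'/\varrho)^2\ge-C/d$ in the sense of distributions. $\square$

**Theorem 2.** *For every log-concave density $f$ on $\mathbb R^d$ there is an $N\ge(cd/\log d)^{d/4}$ such that*
$$P(\hat d_N\le d-3/4)\ge1-e^{-d}.$$
*Consequently $N_*(f)\ge(cd/\log d)^{d/4}$.*

*Proof.* Let $G\subseteq K$ be a set of mass $1-O(d^{-2})$ on which Lemmas 4(c) and 5 hold. The function $\bar g(t)=\int_Gg_x(t)\,d\mu$ is $C$-Lipschitz on $I$. By Lemma 4, $\bar g(t_0)\ge97\log d$, and $\bar g\le1$ on $[t_1,t_1+d]$. Let $t_2$ be the last point of $[t_0,t_1]$ at which $\bar g=97\log d$. Lemma 4(a) gives
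$$\int_G|g_x(t)|\,d\mu\le101\log d\qquad(t_2\le t\le t_1+d).$$

For almost every $t\in[t_2+\sqrt d,t_1]$, the convexity in Lemma 5 implies
$$\sqrt d\,|g_x'(t)|\le|g_x(t-\sqrt d)|+|g_x(t)|+|g_x(t+\sqrt d)|+C.$$
Since also $|g_x'|\le C$ on $I$, we obtain from (8)
$$\int_G\int_{t_2-d}^{t_1+d}g_x'(t)^2\,dt\,d\mu\le Cd+C\sqrt d\log^2d\le Cd.\tag{10}$$

Now let $t\in[t_2,t_1]$ and $N=\lceil e^t\rceil$. In (2), write $U=\Gamma_{k+1}/\Gamma_N$, where the $\Gamma_j$ are partial sums of independent standard exponentials. Put
$$a=-\log\Gamma_{k+1},\qquad b=-\log V,\qquad\mathcal E=\{X\in G,\ |a|+b\le d-1\}.$$
The last condition in $\mathcal E$ fails with probability $O(e^{-d/2})$. On $\mathcal E$, set $D_t=g_X(t+a)-g_X(t+a+b)$.

By Chebyshev's inequality, $|\log\Gamma_N-t|\le d^{-2}$ except with probability $O(d^4/N)$. On $\mathcal E$, and outside this exception, replacing $\log\Gamma_N$ by $t$ changes the logarithms of the quantiles in (2) by $O(d^{-3})$, by Lemma 5. The score is nonnegative, so
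$$y_N\ge E\big[1-e^{-(b+D_t)/d};\mathcal E\big]-O(d^{-3}).$$

Both $b$ and $b+D_t$ are nonnegative. Taylor's formula gives
$$1-e^{-(b+D_t)/d}\ge1-e^{-b/d}+\frac{e^{-b/d}D_t}d-\frac{D_t^2}{2d^2}.$$
Since $X$ is independent of $(a,b)$, we have $E[1-e^{-b/d};\mathcal E]=1/(d+1)-O(d^{-3})$. For fixed $a,b$ with $|a|+b\le d-1$, the linear term telescopes:
$$\begin{aligned}\int_{t_2}^{t_1}\!\int_GD_t\,d\mu\,dt&=\int_a^{a+b}\big(\bar g(t_2+s)-\bar g(t_1+s)\big)\,ds\\&\ge b\,\big(97\log d-1-C(|a|+b)\big).\end{aligned}$$
By Cauchy–Schwarz and (10), the corresponding integral of $D_t^2$ is at most $Cb^2d$. The law of $(a,b)$ depends only on $k$, all its moments are finite, and $Eb=1$. Averaging over it, we conclude that
$$\int_{t_2}^{t_1}\Big(y_{\lceil e^t\rceil}-\frac1{d+1}\Big)dt\ge(97-o(1))\frac{\log d}d.$$

The interval has length at most $108\,d\log d$. Hence some $N\ge e^{t_0}$ has $y_N\ge1/(d+1)+0.89/d^2$. By Lemma 1(b) and (8), with probability at least $1-e^{-d}$ we have $\hat y_N\ge1/(d+1)+0.85/d^2$. This implies $\hat d_N\le d-3/4$. $\square$

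### 3.3 The Gaussian Density

The exponent $1/4$ in Theorem 2 cannot be increased.

**Theorem 3.** *The standard Gaussian density satisfies $N_*(f)\le(Cd)^{d/4}$. Hence the minimum of $N_*(f)$ over log-concave densities on $\mathbb R^d$ is $d^{(1/4+o(1))d}$.*

*Proof.* Here $F_x'(r)=d\omega f(x)r^{d-1}s(r)$, where $s(r)=e^{-r^2/2}M(r|x|)$ and $M(u)=Ee^{u\tau}\ge1$. Since $M''+(d-1)M'/u=M$, the function $m=M'/M\ge0$ satisfies $(u^{d-1}m)'=u^{d-1}(1-m^2)$. Integration gives first $m\le u/d$, and then $m\ge u/d-u^3/d^3$.

Let $R^2=\sqrt d/20$. For $|x|^2\le2d$ and $r\le R$,
$$|rs'/s|\le r^2\Big|\frac{|x|^2}d-1\Big|+\frac{4r^4}d\le\eta(x):=\frac{\big||x|^2-d\big|}{20\sqrt d}+\frac1{100}.$$
We have $E\eta(X)\le\sqrt2/20+1/100<0.1$. For the same $x$, using $\omega\ge d^{-d/2}$,
$$F_x(R)\ge\omega R^d(2\pi)^{-d/2}e^{-d-R^2/2}\ge(Cd)^{-d/4}.$$

Let $N\ge(C'd)^{d/4}$ with $C'$ large enough. The event that $|X|^2>2d$ or $U\ge F_X(R)$ then has probability $O(e^{-cd})$. Lemma 1(a) gives $|y_N-1/(d+1)|\le(0.2+o(1))/d^2$. Lemma 1(b) and (1) prove the bound on $N_*(f)$, and Theorem 2 gives the last assertion. $\square$

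### 3.4 Asymptotic Correction

Rozza et al. fit the trend of the estimates with the function
$$a_0-\frac{a_1}{\log_2(N/a_2+a_3)},$$
and leave its theoretical basis to future work. Expansions for fixed $d$ give powers of $N^{-2/d}$ instead [4]. The inverse logarithm does arise in high dimension, if the harmonic density is replaced by a biharmonic one.

**Theorem 4.** *Let $f(x)=4|x|^{4-d}/(d\omega)$ on the unit ball. For $d^5\le N\le e^{\sqrt d}$ and $L=\log(N/d^2)$,*
$$\frac1{y_N}-1=d-\frac dL+O\Big(\frac{d\log L}{L^2}\Big).$$

*Proof.* Let $\nu$ be the measure with the same density on all of $\mathbb R^d$, and let $0<|x|\le1$. In polar coordinates, the part of $B(x,|x|)$ outside the unit ball has $\nu$-mass at most $16P(\tau>1/2)\le Ce^{-cd}$. By coupling the distances, we may replace $F_x(r)$ by $\nu(B(x,r))$ for $r\le|x|$. This changes $y_N$ by $O(Ne^{-cd})$.

The average of a biharmonic function $u$ over $B(x,r)$ is $u(x)+r^2\Delta u(x)/(2d+4)$. With $\ell=d\log(|x|/r)\ge0$ and $\ell_0=\frac d2\log\frac{d+2}{d-4}\in[3,4]$, this gives
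$$F_x=\frac4d|x|^4e^{-\ell}\big(1-e^{-2(\ell+\ell_0)/d}\big),\tag{11}$$
$$-\partial_\ell\log F_x=1-\frac{2/d}{e^{2(\ell+\ell_0)/d}-1}=1-\frac1{\ell+\ell_0}+O(1/d).\tag{12}$$
The derivative (12) always lies in $[2/3,1]$.

Since $|X|^4$ is uniform, $P(U>F_X(|X|))\le Cd^2/N=O(d^{-3})$. Outside this event, let $\ell_1,\ell_2$ correspond to the masses $U,UV$, and put $b=-\log V$. Then $b\le\ell_2-\ell_1\le3b/2$.

With probability $1-O(L^{-4})$, both $b$ and $|\log(|X|^4/(NU))|$ are $O(\log L)$. Because $1\le d(1-e^{-2(\ell+\ell_0)/d})\le2\ell+8$, equation (11) then gives $\ell_1,\ell_2=L+O(\log L)$. By (12) and $L^2\le d$,
$$\ell_2-\ell_1=b\Big(1+\frac1L+O\Big(\frac{\log L}{L^2}\Big)\Big).$$
By Cauchy–Schwarz, the exceptional event contributes $O(L^{-2})$ to the mean of $\ell_2-\ell_1$. The score in (2) is $1-e^{-(\ell_2-\ell_1)/d}$, so
$$y_N=\frac1d\Big(1+\frac1L+O\Big(\frac{\log L}{L^2}\Big)\Big).$$
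Taking reciprocals proves the claim. $\square$

The two main terms are the fitting function with $a_0=d$, $a_1=d/\log2$, $a_2=d^2$ and $a_3=0$. The theorem describes the mean curve. It does not show that a least squares fit recovers the integer $d$.

## 4 Conclusions and Future Works

For fixed $k$ and large $d$, the sample requirement of the base IDEA estimator on $\mathbb R^d$ is not determined by the dimension. On a smooth harmonic example it is at most cubic, although the neighborhoods are far from uniform. Under log-concavity it is superexponential for every density, and the Gaussian is optimal to leading order in the exponent.

We have not proved that the exponent $3$ is optimal, and a factor $(C\log d)^{d/4}$ separates Theorems 2 and 3. Theorem 2 exhibits a late failure and does not exclude correct answers at some smaller sample sizes. Its extension to curved embeddings, to growing $k$, and to the corrected estimator remains open.
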